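# A dimension-free error bound for monotone variational inequalities with Gaussian linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Splitting methods are fast when an error bound holds, but a general monotone variational inequality has no such bound. We show that random linear constraints supply one. Let $f$ be any fixed maximal monotone operator and let $A$ be an $m\times n$ Gaussian matrix, with $m/n$ bounded away from $0$ and $1$. Consider a bounded solution such that the component of its multiplier along the right-hand side is bounded below by a positive constant, and is calm under rescaling of that side. Calmness is automatic for conic programs and norm minimization. With high probability, every point whose distance $d$ from this solution lies between $m^{-1/40}$ and a constant has KKT residual at least $c\,d^2/\sqrt{\log(e+1/d)}$. The constant $c$ depends only on the bounds in the hypotheses. The exponent $2$ is optimal. Under the same hypotheses, and for $k\le m^{1/40}$, a restarted prediction-correction method reaches distance $O(\sqrt{\log k}/k)$ and residual $O(\sqrt{\log k}/k^2)$ in $O(k)$ steps.

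**Keywords:** variational inequalities; linear constraints; error bounds; Gaussian matrices; prediction-correction methods

**Mathematics Subject Classification:** 65K15, 90C33, 47H05, 60B20

## 1. Introduction

Let $f$ be a maximal monotone operator on $\mathbb R^n$, let $A\in\mathbb R^{m\times n}$, let $b\in\mathbb R^m$ be a unit vector and let $\rho>0$. We study the problem of finding $u=(x,\lambda)$ with
$$A^T\lambda\in f(x),\qquad Ax=\rho b. \tag{1.1}$$
It contains linear and semidefinite programming, basis pursuit, and equilibrium problems that have no objective function.

Ma, Li, Wang, Li and Pan [1] solve (1.1) by a prediction-correction method with enlarged step sizes, and prove that it converges. In their experiments with Gaussian matrices, the iteration count grows little when the dimension is multiplied by thirty. Worst-case theory gives no reason to expect fast convergence. In high dimension, $k$ matrix-vector products cannot guarantee a residual below order $1/k$, even for linear equations [2]. Faster rates are usually derived from an error bound, which controls the distance to a solution by the residual. This raises the question of which operators satisfy an error bound, and with what constant, when the constraints are random.

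Error bounds hold for polyhedral problems [3, 4] and for generic semi-algebraic minimization problems [5], with constants that depend on the instance. Such constants govern the complexity of restarted primal-dual methods [6, 7]. The closest probabilistic results are those of Xiong [8] for random linear programs and of Anagnostides and Sandholm [9] for perturbed matrix games. They cover all accuracies, but their bounds are polynomial in the dimension and use polyhedral structure. The Gaussian min-max theorem describes minimizers and near-minimizers of random convex problems [10, 11], but it needs an objective function. Other recent work on Gaussian data follows particular algorithms for a fixed number of steps [12, 13].

This paper proves an error bound that needs no smoothness, separability, strong monotonicity or potential. Let $A$ be Gaussian, with $m/n$ bounded away from $0$ and $1$. Let $u^*$ be a solution that is regular and calm in the sense of Section 2.2. Then, with high probability, all points $u$ with $m^{-1/40}\le d=\|u-u^*\|\le K$ satisfy
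$$\frac{d^2}{\sqrt{\log(e+1/d)}}\le C\,\bigl(\operatorname{dist}(A^T\lambda,f(x))+\|Ax-\rho b\|\bigr). \tag{1.2}$$
Here $C$ depends only on the constant $K$ in the hypotheses (Theorem 2). Without calmness, the bound holds with an additional scalar term (Theorem 1). For basis pursuit, (1.2) is sharp up to a logarithm (Theorem 4). Thus, among regular and calm problems, no monotone operator has a worse exponent than this linear program.

Since (1.2) holds for all points at once, it applies to the output of any algorithm. For $k\le m^{1/40}$ it gives the method of [1] a dimension-free rate in distance. It gives a restarted version the residual $O(\sqrt{\log k}/k^2)$ (Theorem 3). The exponent $1/40$ has not been optimized, and these are statements about large dimension.

The proof runs as follows. Two distant approximate solutions produce a pair of solutions of randomly perturbed problems. The difference of this pair looks Gaussian from both of its ends. This forces the graph of $f$ to be very flat near the solution, which contradicts a dimension-free rigidity inequality. The density computations are of Kac–Rice type [14]. The rigidity inequality combines the identity behind the theorems of Liouville and Korn (see [15]) with a semigroup argument in the style of Ledoux [16]. The use of both ends is inspired by the forward-backward decomposition of Lyons and Zheng [17].

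Section 2 states the assumptions and three lemmas on monotone graphs. Section 3 proves the error bound, and Section 4 derives the convergence rates. Section 5 treats basis pursuit, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Equivalent VI

Let $f_0$ be continuous and monotone, and let $\mathcal X$ be nonempty, closed and convex. The multiplier form of the variational inequality for $f_0$ on $\{x\in\mathcal X:Ax=\rho b\}$ is (1.1) with $f=f_0+N_{\mathcal X}$. We denote (1.1) by $\mathrm{VI}(\rho)$ and put
$$\operatorname{res}_\rho(u)=\operatorname{dist}(A^T\lambda,f(x))+\|Ax-\rho b\|,\qquad \ell(d)=\frac d{\sqrt{\log(e+1/d)}}.$$
The function $\ell$ is increasing, and $\ell(2d)\le4\ell(d)$.

### 2.2. Assumptions

Fix $K\ge2$.

**(A1)** The maximal monotone operator $f$ and the unit vector $b$ are deterministic.

**(A2)** The entries of $A$ are independent $N(0,1/m)$ variables, and $1/K\le m/n\le1-1/K$.

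A solution $u^*$ of $\mathrm{VI}(\rho^*)$ is **$K$-regular** if
$$1/K\le\rho^*\le K,\qquad\|u^*\|\le K,\qquad\langle b,\lambda^*\rangle\ge1/K.$$
For a conic program or a norm minimization problem, $\rho^*\langle b,\lambda^*\rangle$ is the optimal value.

The solution is **$K$-calm** if, for every $|h|<1/K$, the problem $\mathrm{VI}(\rho^*+h)$ has a solution $u_h$ with
$$\|u_h-u^*\|\le K,\qquad|\langle b,\lambda_h-\lambda^*\rangle|\le K|h|.$$

**Remark 1.** Calmness holds in two general situations.

(a) Suppose $f(tx)=f(x)$ for all $t>0$, as for conic programs and norms. Then every $K$-regular solution is $K$-calm, with $u_h=((1+h/\rho^*)x^*,\lambda^*)$.

(b) Let $f$ be arbitrary, and suppose $\mathrm{VI}(\rho)$ has a $K$-regular solution for each $\rho\in[1,2]$. By monotonicity, $\langle b,\lambda^*(\rho)\rangle$ is nondecreasing in $\rho$, and its variation is at most $K$. Let $K'\ge2K$. By the Hardy–Littlewood maximal inequality, these solutions are $K'$-calm for all $\rho$ outside a set of measure $O(K/K')$.

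**Remark 2.** It is essential that $f$ does not depend on $A$. For $f(x)=A^Tb+\epsilon x$ with small $\epsilon$, the solution is regular and calm, yet the residual grows only like $\epsilon d$ along $\ker A$. A right-hand side $Ax_0+\rho b$ with fixed $x_0$ reduces to (1.1) by translation. The noiseless case $\rho=0$, used in the experiments of [1], is not covered.

### 2.3. Properties

Let $N=n+1$ and $\nu=N/m$. The letters $G,G',G_i$ denote $N(0,I/m)$ vectors of the appropriate dimension, and $\operatorname{Var}X=E\|X-EX\|^2$. We use three known facts.

- **(F1)** If $h$ is $L$-Lipschitz, then $P(|h(G)-Eh(G)|>a)\le2e^{-ma^2/(2L^2)}$ [18].
- **(F2)** Let $\mathcal H(\xi\mid\mathcal F)$ be the mean relative entropy of the conditional law of $\xi$ with respect to the law of $G$. On an extended probability space there is a $G$ independent of $\mathcal F$ with $E\|\xi-G\|^2\le2\mathcal H(\xi\mid\mathcal F)/m$ [19].
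- **(F3)** If $S_k$ are symmetric $N\times N$ matrices with $\sum S_k^2\preceq I$, and $\xi_k$ are independent standard normal variables, then $E\operatorname{tr}\exp(h\sum\xi_kS_k)\le Ne^{h^2/2}$ [20].

For $z=(x,y)\in\mathbb R^N\times\mathbb R^N$ let $q(z)=\langle x,y\rangle$. For $t>0$,
$$\|\sqrt t\,x+y/\sqrt t\|^2-\|\sqrt t\,x-y/\sqrt t\|^2=4q(z). \tag{2.1}$$
We call $w=\sqrt t\,x+y/\sqrt t$ the **$t$-coordinate** of $z$. By Minty's theorem, a maximal monotone graph has exactly one point over each $w$, and the map $R_t(w)=\sqrt t\,x-y/\sqrt t$ is nonexpansive.

For a nonexpansive map $R$ on $\mathbb R^N$ define
$$\delta(w,w')=\|w-w'\|^2-\|Rw-Rw'\|^2,\qquad r_\sigma(w)=ER(w+\sigma G)-Rw,$$
$$M=E\nabla R(w+\sigma G),\qquad\Phi(w,\sigma)=(N-\|M\|_F^2)/m.$$
Thus $\Phi\ge0$ measures how far $R$ is from an affine isometry at scale $\sigma$. When $R=R_t$ and $z$ is the graph point over $w$, we write $\Phi_t(z,\sigma)$.

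**Lemma 1.** *(a) Let $w_s=(1-s)w+sw'$ with $0\le s\le1$. For every $p$,*
$$\|Rw_s-(1-s)Rw-sRw'\|^2\le\delta(w,w'),\qquad\delta(w,p)\le\delta(w,w')+2\|p-w_{1/2}\|^2.$$
*(b) Write $R(w+\sigma G)-Rw=\sigma(MG+Z)$. Then $Z$ is orthogonal in $L^2$ to the linear functions of $G$, $E\|Z\|^2\le\Phi(w,\sigma)$, and*
$$\sigma^2\Phi(w,\sigma)\le2E\delta(w,w+\sigma G)+2\|r_\sigma(w)\|^2.$$
*(c) The function $\Phi(\cdot,\sigma)$ is $2\sqrt\nu/\sigma$-Lipschitz.*

*Proof.* Both parts of (a) follow from the identity
$$(1-s)\delta(w,p)+s\delta(w',p)+\|Rp-(1-s)Rw-sRw'\|^2=\|p-w_s\|^2+s(1-s)\delta(w,w').$$
In (b), $\sigma MG$ is the first Hermite component, so $0\le E\delta(w,w+\sigma G)=\sigma^2(\Phi-E\|Z\|^2)$. The Hermite expansion and $\|\nabla R\|_F^2\le N$ give $2\operatorname{Var}Z\le\Phi$. Since $\sigma EZ=r_\sigma(w)$, (b) follows. For (c), Bessel's inequality gives $\sigma\|M(w)-M(w')\|_F\le\sqrt m\,\|w-w'\|$. □

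The next lemma shows that flatness does not depend much on the coordinate.

**Lemma 2.** *If $t,t'\in[1/L,L]$ and $0<\theta\le1/(2L^3)$, then $\Phi_t(z,\sigma)\ge\frac{\theta}{2L}\Phi_{t'}(z,\theta\sigma)$.*

*Proof.* Translate and scale so that $z=0$ and $\sigma=1$. Write $\Phi,\Phi'$ for the two quantities. Let $e^{2\phi}=t'/t$, $a=\cosh\phi$ and $h=\sinh\phi$. By Lemma 1(b), the graph point with $t$-coordinate $G$ has $t'$-coordinate $w$, where
$$w=L_1G+hZ,\qquad R_{t'}w=L_2G+aZ,\qquad L_1=aI+hM,\quad L_2=hI+aM.$$
We have $L_1^TL_1-L_2^TL_2=I-M^TM\succeq0$, so $L_2=UL_1$ with $\|U\|\le1$. Write $L_1=PO$ with $O$ orthogonal and $P\succeq I/L$, and let $G'=OG$. Again by Lemma 1(b), $R_{t'}(\theta G')=\theta(M'G'+Z')$. Expanding $E\delta(w,\theta G')\ge0$ for the map $R_{t'}$ gives
$$0\le\Phi+\theta^2\Phi'-\frac{2\theta}m\operatorname{tr}\bigl(P(I-U^TM')\bigr)+E\bigl(h^2\|Z\|^2-\|aZ-\theta Z'\|^2\bigr).$$
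Since $a^2-h^2=1$, the last term is at most $\theta^2h^2\Phi'$. The symmetric part of $I-U^TM'$ is positive semidefinite and has trace at least $m\Phi'/2$. Hence $\theta\Phi'/L\le\Phi+\theta^2a^2\Phi'$. Now use $a\le L$. □

We next prove the rigidity inequality. A map that contracts at one scale has a defect almost linear in $\sigma$ at smaller scales $\sigma$.

**Lemma 3.** *Let $\kappa_0>0$ and suppose $\operatorname{Var}R(sG)\le(\nu-\kappa_0)s^2$. There is $c>0$, depending only on $\kappa_0$ and an upper bound for $\nu$, such that*
$$E\Phi(sG,\sigma)\ge c\,\ell(\sigma/s)\qquad\text{for }0<\sigma\le cs.$$

*Proof.* Scale so that $s^2+\sigma^2=1$. For small $c$ we then have $\operatorname{Var}R(G)\le\nu-\kappa_0/2$.

Let $\xi,\xi'$ be independent standard normal vectors, and let $E'$ denote expectation in $\xi'$. Put $J(\xi)=\nabla R(\xi/\sqrt m)$. For $0<a<1$ set
$$J^a=J(a\xi+\sqrt{1-a^2}\,\xi'),\qquad\Psi(a)=E\langle J(\xi),J^a\rangle,\qquad\Theta^a_{ijk}(\xi)=E'[J^a_{ij}\xi'_k].$$
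The function $\Psi$ is a power series with nonnegative coefficients. With $\bar\Phi=E\Phi(sG,\sigma)$,
$$\Psi(0)\le m\operatorname{Var}R(G)\le N-m\kappa_0/2,\qquad\Psi(s^2)=N-m\bar\Phi.$$
The gradient of $E'J^a$ is $a\Theta^a/\sqrt{1-a^2}$. Hence $\Theta^a_{ijk}$ is symmetric in $j,k$, and the Hermite expansion gives
$$\Psi'(sa)=\frac{E\langle\Theta^s,\Theta^a\rangle}{\sigma\sqrt{1-a^2}}. \tag{2.2}$$

Call a 3-tensor *admissible* if its contraction with any unit vector, in any one index, has Frobenius norm at most $1$. By Bessel's inequality, $\|J\|\le1$ and the symmetry in $j,k$, each $\Theta^a$ is admissible.

Fix $\xi$. After applying the same orthogonal map to the first index of both tensors, we may assume $E'J^s\succeq0$. Put $V=I-\frac12(J^s+(J^s)^T)$ and $V_{ijk}=E'[V_{ij}\xi'_k]$. Then $0\preceq V\preceq2I$ and $E'\operatorname{tr}V\le N-\|E'J^s\|_F^2$. The symmetry of $\Theta^s$ gives
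$$\Theta^s_{ijk}=V_{jki}-V_{ijk}-V_{ikj}.$$
Therefore $\langle\Theta^s,\Theta^a\rangle=3E'\langle V,X\rangle$, where $X=\sum\xi'_kS_k$ and the $S_k$ are symmetric slices of an admissible tensor. In particular $\sum S_k^2\preceq I$. For $h\ge1$,
$$\langle V,X\rangle\le h\operatorname{tr}V+2\operatorname{tr}(X-hI)_+\le h\operatorname{tr}V+2e^{-h^2}\operatorname{tr}e^{hX}.$$
By (F3), $E\langle\Theta^s,\Theta^a\rangle\le3hm\bar\Phi+6Ne^{-h^2/2}$. Integrate (2.2) over $a\in(0,1)$ and use $\Psi(s)\ge\Psi(s^2)$. This gives
$$\frac{\kappa_0}2-\bar\Phi\le\frac\pi{2\sigma}\bigl(3h\bar\Phi+6\nu e^{-h^2/2}\bigr).$$
The choice $h^2=2\log(12\pi\nu/(\kappa_0\sigma))$ proves the lemma. □

## 3. The error bound

### 3.1. A regularized problem

We first study a homogeneous problem in $\mathbb R^N$. Its last variable will later play the role of $\rho$. Fix $K_1\ge K$ and a small $c_*>0$, and let
$$\tfrac18m^{-1/40}\le D\le D_0,\qquad\mu=c_*D\,\ell(D),\qquad\eta^2=\mu D.$$
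Constants $c,C$ depend on $K$ and $K_1$, but never on $c_*$. We choose $c_*$ small, then $D_0$ small, and then $m$ large. In particular $D^6\ll\eta^2\ll\mu\ll\eta\ll D$ and $1/\eta\ll m^{1/20}$.

Let $F:\mathbb R^N\to\mathbb R^N$ have last component $F_N(x)=x_N-\kappa$ for some constant $\kappa$. Suppose that all points $z,z'$ of its graph satisfy
$$q(z-z')\ge\max\{\tfrac\mu4\|z-z'\|^2,\ (x_N-x_N')^2\},\qquad q(z)\ge\tfrac12\|z\|^2-K_1. \tag{3.1}$$
Then $F$ is strongly monotone and $4/\mu$-Lipschitz.

Let $B$ be an $m\times N$ matrix with independent $N(0,1/m)$ entries. Let $\mathcal A$ be the set of matrices with all singular values in $[1/(4K),4K]$. Then $P(B\notin\mathcal A)\le2e^{-cm}$ [18]. For $u=(x,\lambda)$ write $y=F(x)$, $z=(x,y)$ and
$$Tu=(y-B^T\lambda,\ Bx).$$
Then $\langle Tu,u\rangle=q(z)$ and $\langle Tu-Tu',u-u'\rangle=q(z-z')$.

For $B\in\mathcal A$ we have $\|u-u'\|\le C(\|z-z'\|+\|Tu-Tu'\|)$. By (3.1) and invariance of domain, $T$ is then a bijection, and its inverse $S$ is $C/\mu$-Lipschitz. The second part of (3.1) shows that $u=S(v)$ and its graph point $z$ have norm at most $C$ when $\|v\|\le1$.

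Call $u^\circ$ a **near-zero** if $\|u^\circ\|\le K_1$, $\min\{x^\circ_N,-y^\circ_N\}\ge1/K_1$, the $N$th entry of $Tu^\circ$ is at most $K_1\eta$ in absolute value, and the remaining entries have norm at most $K_1\mu$. For such a point and $u=S(v)$, (3.1) and Young's inequality give
$$\langle v,u-u^\circ\rangle\ge\tfrac12(x_N-x_N^\circ)^2-K_1\mu\|u-u^\circ\|-C\eta^2. \tag{3.2}$$
Consequently, if $B\in\mathcal A$ has a near-zero and $\|v\|\le\sqrt\eta$, then $S(v)$ lies in the deterministic set
$$\mathcal U=\{u:\ \|u\|,\|z\|\le C_0,\ \ \min\{x_N,-y_N,\|\lambda\|\}\ge1/C_0\},$$
where $C_0$ is a suitable constant.

If $v$ has density $\varphi$, then given $B\in\mathcal A$ the point $S(v)$ has density $\varphi(Tu)\det\nabla T(u)$. We first bound the determinant. Call $(B,x)$ **ordinary** if
$$\det\nabla T\le e^{mD^6}(et)^{-m}\det(\nabla F(x)+tI)\qquad\text{for all }0<t\le m^{1/20}.$$
For an ordinary pair and $\beta/\alpha\le m^{1/20}$, the substitution $g=x/\alpha+y/\beta$ gives
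$$\det\nabla T\,dx\le e^{mD^6-m}\alpha^m\beta^{N-m}\,dg. \tag{3.3}$$

**Lemma 4.** *Let $u=S(\eta G)$ or $u=S(2\eta G)$, with $G$ independent of $B$. The probability that $B\in\mathcal A$, $u\in\mathcal U$ and $(B,x)$ is not ordinary is at most $\exp(-cm^{11/10})$.*

*Proof.* Fix a point $x$ where $F$ is differentiable. Let $\epsilon=m^{-1/4}$, and let $\mathcal J$ be the determinant of $\nabla T$ with its zero block replaced by $\epsilon I$. A matrix with positive semidefinite symmetric part has nonnegative principal minors. Hence $\det\nabla T\le\mathcal J$. For the same reason, the sum $e_{N-j}$ of the principal minors of $\nabla F$ of order $N-j$ is at most $t^{-j}\det(\nabla F+tI)$. The Schur complement and Cauchy–Binet formulas give
$$E\mathcal J=\sum_{j=0}^m\epsilon^{m-j}\binom mj\frac{j!}{m^j}\,e_{N-j}\le\frac{m!}{(mt)^m}\,e^{m\epsilon t}\det(\nabla F+tI).$$
The modified matrix has symmetric part at least $\epsilon I$. So $\log\mathcal J$ is $Cm^{3/4}$-Lipschitz in $B$ for the Frobenius norm. By (F1) and Jensen's inequality, $\mathcal J\le e^{m^{4/5}}E\mathcal J$ except with probability $\exp(-cm^{11/10})$. Since $mD^6\gg m^{4/5}$, the pair is then ordinary.

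On $\mathcal A\times\mathcal U$ the density of $u$ is at most $e^{Cm\log m}$. Integration over the bounded set $\mathcal U$ finishes the proof. □

### 3.2. One perturbed solution

Call $u\in\mathcal U$ **typical** if $|q(z)|\le C\eta^2$ and, for some $\alpha,\beta\in[1/C,C]$, the following hold.

- **(T1)** $\Phi_{\beta/\alpha}(z,\sigma)\ge c\,\ell(\sigma)$ for all powers of two $\sigma\in[D^{6/5},c]$.
- **(T2)** With $g=x/\alpha+y/\beta$, every interval $I$ contains at most $N(|I|+D)$ of the numbers $\sqrt m\,g_i$.

**Lemma 5.** *Let $u=S(2\eta G)$. For suitable constants in this definition, the probability that $B\in\mathcal A$, $u\in\mathcal U$ and $u$ is not typical is at most $e^{-mD^5/2}$.*

*Proof.* For $u\in\mathcal U$ put
$$\alpha^2=\|x\|^2+4\eta^2,\qquad\beta^2=\|\lambda\|^2+4\eta^2,\qquad a_1=\|x\|/\alpha,\qquad a_2=\|\lambda\|/\beta,$$
$$\chi=q(z)/(\alpha\beta),\qquad\chi_0=a_2^{-2}-a_1^2\asymp\eta^2.$$
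Write $v=2\eta G=(v_x,v_\lambda)$. The mean $E_B\varphi(Tu)$ is the density at $(y,0)$ of the Gaussian vector $(B^T\lambda+v_x,\ Bx-v_\lambda)$. Its two blocks have covariances $\beta^2I/m$ and $\alpha^2I/m$. They are correlated only through their components along $x$ and $\lambda$, with correlation $a_1a_2$. Hence
$$E_B\varphi(Tu)=\Bigl(\frac m{2\pi}\Bigr)^{(N+m)/2}\frac{\beta^{-N}\alpha^{-m}}{\sqrt{1-a_1^2a_2^2}}\exp\Bigl(-\frac m2\Bigl[\frac{\|y\|^2}{\beta^2}+\frac{\chi^2}{\chi_0}\Bigr]\Bigr).$$

Divide the range of $(\alpha,\beta)$ into polynomially many cells of side $m^{-3}$. Freeze $\alpha,\beta$ in each cell; this changes the logarithm of the density by $O(1)$. Restrict to one cell and to ordinary pairs, apply (3.3), and integrate over $\lambda$. A ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi eR^2/m)^{m/2}$. We find that the density of $g=x/\alpha+y/\beta$ on this event, relative to the law of $G$, is at most
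$$\exp\Bigl(CmD^6+\frac m2\Bigl[a_2^{-2}-1+\log a_2^2-\frac{(\chi-\chi_0)^2}{\chi_0}\Bigr]\Bigr). \tag{3.4}$$
Here $a_2^{-2}-1+\log a_2^2=O(\eta^4)=O(D^6)$. Thus $|\chi-\chi_0|\le\chi_0$ except with probability $e^{-cm\eta^2}$. Moreover, in each cell we may discard any set of $g$ of Gaussian measure at most $e^{-mD^5}$.

Let $k(g)=x/\alpha-y/\beta$, which is a nonexpansive function of $g$. By (F1) we may assume that $\|g\|$, $\|k(g)\|$ and $k_N(g)$ are within $D$ of their Gaussian means. At our point, $\|k(g)\|^2=\|g\|^2-4\chi$ and $k_N(g)\ge c$. Hence $E\|k(G)\|^2\le\nu+CD$ and $Ek_N(G)\ge c-D$. It follows that $\operatorname{Var}k(G)\le\nu-c^2/2$.

Lemma 3 now applies to $R_{\beta/\alpha}$ with $s=\sqrt{\alpha\beta}$. By Lemma 1(c) and (F1), the inequality in (T1) fails at a given $\sigma$ with Gaussian probability at most $2\exp(-cm\sigma^2\ell(\sigma)^2)\le e^{-2mD^5}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, (T2) fails with Gaussian probability at most $2e^{-ND^2/2}$. Summing over scales and cells proves the lemma. □

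### 3.3. Two perturbed solutions

Let $v=2\eta G$ and $v'=\eta G'$ be independent of each other and of $B$. Put $u=S(v)$, $u'=S(v')$ and $\Delta=z'-z$. Given $L\ge1$, let $\mathcal E_\sigma$ be the event that $B\in\mathcal A$, $u$ is typical, $u'\in\mathcal U$, and
$$\sigma\le\|u'-u\|\le2\sigma,\qquad\|v\|,\|v'\|\le L\eta,\qquad q(\Delta)\le L\eta^2,$$
$$|\langle x,y\rangle|,\ |\langle x,y'\rangle|,\ |\langle x',y\rangle|,\ |\langle x',y'\rangle|\le L\eta^2/\sigma. \tag{3.5}$$

**Lemma 6.** *If $c_*$ and $D_0$ are small enough in terms of $K,K_1,L$, then $P(\mathcal E_\sigma)\le\exp(-Lm\eta^2/\sigma^2)$ for all $\sigma\ge D/8$.*

*Proof.* In this proof constants may also depend on $L$. Suppose the assertion fails. On $\mathcal E_\sigma$, the definition of $T$ and (3.1) give
$$\sigma^2\le CD,\qquad\|\Delta\|\le C\sigma,\qquad|x_N'-x_N|=|y_N'-y_N|\le C\eta. \tag{3.6}$$

**Step 1: The joint density.** Let $P$ and $Q$ be the Gram matrices of $(x,x')$ and $(\lambda,\lambda')$, each increased by $\operatorname{diag}(4\eta^2,\eta^2)$. Define
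$$\alpha^2=P_{11},\quad\hat\alpha^2=\frac{\det P}{P_{11}},\quad p_1=\frac{P_{12}}{P_{11}},\qquad\beta^2=Q_{11},\quad\hat\beta^2=\frac{\det Q}{Q_{11}},\quad p_2=\frac{Q_{12}}{Q_{11}}.$$
By Lemma 4 and the pigeonhole principle, there is an event $\mathcal E'\subset\mathcal E_\sigma$ of probability at least $\exp(-2Lm\eta^2/\sigma^2)$ with two properties. Both $(B,x)$ and $(B,x')$ are ordinary on it, and each entry of $P$ and $Q$ varies on it by at most $m^{-3}$. Freeze $P$ and $Q$ at one point of $\mathcal E'$.

Put $\hat x=x'-p_1x$, $\hat y=y'-p_2y$ and $\hat\lambda=\lambda'-p_2\lambda$. On $\mathcal E'$,
$$\|x\|\le\alpha,\quad\|\lambda\|\le\beta,\quad\|\hat x\|^2\le\hat\alpha^2-\tfrac12\eta^2,\quad\|\hat\lambda\|^2\le\hat\beta^2-\tfrac12\eta^2,\quad\eta\le\hat\alpha,\hat\beta\le C\sigma.$$
Consider the last coordinates of $\hat x$ and of $\hat y=B^T\hat\lambda+O(\eta)$. By (3.6) and the definition of $\mathcal U$,
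$$|p_1-1|\le C\hat\alpha,\qquad|p_2-1|\le C\hat\beta,\qquad\text{and hence}\quad\sigma\le C(\hat\alpha+\hat\beta). \tag{3.7}$$
Together with (3.5), this gives $|\langle\hat x,\hat y\rangle|\le C\eta^2$.

As in Lemma 5, we need the density of
$$(B^T\lambda+v_x,\ B^T\lambda'+v_x',\ Bx-v_\lambda,\ Bx'-v_\lambda')$$
at $(y,y',0,0)$. The first two vectors consist of $N$ independent pairs with covariance $Q/m$. Project the last two on an $(m-2)$-dimensional subspace orthogonal to $\lambda$ and $\lambda'$. This gives $m-2$ further independent pairs with covariance $P/m$. The four remaining coordinates have conditional density at most $(m/\eta^2)^2$. So the required density is at most
$$m^C\Bigl(\frac m{2\pi}\Bigr)^{N+m}(\beta\hat\beta)^{-N}(\alpha\hat\alpha)^{-m}\exp\Bigl(-\frac m2\Bigl[\frac{\|y\|^2}{\beta^2}+\frac{\|\hat y\|^2}{\hat\beta^2}\Bigr]\Bigr).$$

For $a\in[\hat\alpha/2,2\hat\alpha]$ make the triangular substitution
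$$g=x/\alpha+y/\beta,\qquad\xi=\hat x/a+\hat y/\hat\beta.$$
Apply (3.3) twice, and integrate $\lambda$ and $\hat\lambda$ over their balls. The density of $(g,\xi)$ on $\mathcal E'$, relative to two independent copies of $G$, is then at most $e^{m\Lambda}$, where
$$\Lambda=\frac{C\eta^2}{\sigma}+\frac{C\eta^2}{a\hat\beta}-\frac{\eta^2}{4a^2}-\frac{\eta^2}{4\hat\beta^2}+\psi\Bigl(\frac{\hat\alpha}a\Bigr),\qquad\psi(s)=\frac{s^2-1}2-\log s. \tag{3.8}$$

Take $a=\hat\alpha$. The lower bound on $P(\mathcal E')$ forces $\Lambda\ge-2L\eta^2/\sigma^2$. Multiplying by $\hat\alpha\hat\beta/\eta^2$ gives $\hat\alpha/\hat\beta+\hat\beta/\hat\alpha\le C$. By (3.7),
$$t:=\hat\beta/\hat\alpha\asymp1,\qquad\omega:=(\hat\alpha\hat\beta)^{1/2}\asymp\sigma.$$

**Step 2: The difference is nearly Gaussian from both ends.** From now on, condition on $\mathcal E'$. Put $\varepsilon^2=\eta^2+\sigma^4$, and write $X\approx Y$ if $E\|X-Y\|^2\le C\varepsilon^2$. Let $W,W'$ be the $t$-coordinates of $z,z'$, and let $R=R_t$. Define the linear drift
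$$d(z)=h_1\sqrt t\,x+h_2\,y/\sqrt t,\qquad h_i=p_i-1=O(\sigma).$$
By (3.8) and the chain rule for relative entropy,
$$W'-W=\omega\xi+d(z),\qquad\mathcal H(\xi\mid z)\le Cm\varepsilon^2/\sigma^2. \tag{3.9}$$

Now exchange the roles of $u$ and $u'$, and mark the new parameters with primes. The ratios $\hat\alpha'/\hat\alpha$ and $\hat\beta'/\hat\beta$ are $1+O(\sigma)$, and $p_ip_i'=1+O(\sigma^2)$. Apply (3.8) with $a=\hat\beta'/t$. The term $\psi$ is then $O(\sigma^2)$. This yields the analogue of (3.9), in the same $t$-coordinate, with a scale $\omega(1+O(\sigma))$.

Replacing this scale by $\omega$ at most doubles the entropy and adds $O(m\sigma^2)$. This follows from the Donsker–Varadhan bound
$$\mathrm{KL}(\pi\|\pi_2)\le2\,\mathrm{KL}(\pi\|\pi_1)+\log\int\frac{d\pi_1}{d\pi_2}\,d\pi_1.$$
Therefore
$$W-W'=\omega\xi'+d'(z'),\qquad\mathcal H(\xi'\mid z')\le Cm\varepsilon^2/\sigma^2,\qquad d'(z')\approx-d(z). \tag{3.10}$$

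**Step 3: It is nearly Gaussian from the midpoint.** Let $G_0$ be independent of $(z,z')$. Put $W''=\frac12(W+W'+\omega G_0)$, let $z''$ be the graph point over $W''$, and let $\bar d=d(z'')$. Then $\bar d\approx d(z)$. With $\xi_\pm=(\xi\pm G_0)/\sqrt2$,
$$W''-W=\omega\xi_+/\sqrt2+d(z)/2,\qquad W'-W''=\omega\xi_-/\sqrt2+d(z)/2.$$
Rotation invariance and the chain rule give $\mathcal H(\xi_-\mid z,W'')\le\mathcal H(\xi\mid z)$. In the same way, $\mathcal H(\xi'_-\mid W'')\le\mathcal H(\xi'\mid z')$.

By the second bound and (F2), the conditional law of $W-W''+\bar d/2$ given $W''$ is within mean-square transport distance $C\varepsilon$ of the law of $\omega G/\sqrt2$. Realize this coupling by a vector $G_1$, independent of $W''$, that is a function of $(z,W'')$ and fresh randomness. The first bound then gives $G_2$, independent of $(z,W'',G_1)$, such that
$$W\approx W''-\bar d/2+\omega G_1/\sqrt2,\qquad W'\approx W''+\bar d/2+\omega G_2/\sqrt2.$$
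Set $\tilde W=W''+\omega(G_1+G_2)/\sqrt8$ and $\tilde G=(G_2-G_1)/\sqrt2$. Let $\mathcal F$ be generated by $W''$ and $\tilde W$. Then $\tilde G$ is independent of $\mathcal F$, and
$$\tfrac12(W+W')\approx\tilde W,\qquad W'-W\approx\omega\tilde G+\bar d. \tag{3.11}$$

**Step 4: The drift is negligible.** Let $\bar z=(z+z')/2$, and let $\tilde z$ be the graph point over $\tilde W$. Since $\delta(W,W')=4q(\Delta)\le C\eta^2$, Lemma 1(a) gives $\tilde z\approx\bar z$.

Put $\bar\Delta=E[\Delta\mid\mathcal F]$. Let $(z_\circ,z'_\circ)$ be a conditionally independent copy of $(z,z')$ given $\mathcal F$. Monotonicity gives
$$0\le q(z'-z_\circ)+q(z-z'_\circ)=2q(\bar z-\bar z_\circ)+\tfrac12q(\Delta+\Delta_\circ).$$
Here $\bar z\approx\bar z_\circ$, and $Eq(\Delta+\Delta_\circ)=2Eq(\Delta)+2Eq(\bar\Delta)$. Thus $Eq(\bar\Delta)\ge-C\varepsilon^2$.

Let $\zeta=(h_1\tilde x,h_2\tilde y)$, which is $\mathcal F$-measurable. Then
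$$Eq(\bar\Delta-\zeta)=Eq(\bar\Delta)-h_2E\langle x'-x,\tilde y\rangle-h_1E\langle\tilde x,y'-y\rangle+h_1h_2Eq(\tilde z).$$
Replacing $\tilde z$ by $\bar z$ changes the last three terms by $O(\sigma^2\varepsilon)=O(\varepsilon^2)$. After the replacement they are $O(\eta^2)$, by (3.5). So $Eq(\bar\Delta-\zeta)\ge-C\varepsilon^2$.

By (3.11), the $t$-coordinate of $\bar\Delta-\zeta$ is $\approx\bar d-d(\tilde z)\approx0$. Identity (2.1) now gives $\bar\Delta\approx\zeta$. The last coordinates of both blocks of $\bar\Delta$ are $O(\eta)$, while $\bar x_N$ and $-\bar y_N$ are at least $1/C_0$. Therefore $|h_1|+|h_2|\le C\varepsilon$, and $d(z)\approx\bar d\approx0$.

**Step 5: The graph is flat at $z$.** By (3.11) and Lemma 1(a),
$$R(\tilde W+\tfrac\omega2\tilde G)+R(\tilde W-\tfrac\omega2\tilde G)\approx2R\tilde W.$$
Averaging over $\tilde G$ gives $r_{\omega/2}(\tilde W)\approx0$.

By (3.9) and (F2), $W'-W\approx\omega G_3$ with $G_3$ independent of $z$. Since $r_{\omega/2}$ is 2-Lipschitz, $r_{\omega/2}(W+\frac\omega2G_3)\approx0$. Averaging over $G_3$ gives
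$$r_{\omega/\sqrt2}(W)\approx r_{\omega/2}(W).$$
On the other hand, Lemma 1(a) shows that $r_{s\omega}(W)\approx sE[RW'-RW\mid z]$ for $0\le s\le1$. Comparing $s=1/\sqrt2$ with $s=1/2$, we obtain $r_{\omega/2}(W)\approx0$.

Lemma 1(a) also gives $E\delta(W,W+\frac\omega2G_3)\le C\varepsilon^2$. By Lemma 1(b) and $\sigma\ge D/8$,
$$E\Phi_t(z,\omega/2)\le C\varepsilon^2/\sigma^2\le C\bigl(c_*\ell(\sigma)+\sigma^2\bigr).$$
But $u$ is typical, so (T1) and Lemma 2 give $\Phi_t(z,\omega/2)\ge c\,\ell(\sigma)$ throughout $\mathcal E'$. Since $\sigma^2\le CD_0$, this is a contradiction for small $c_*$ and $D_0$. □

### 3.4. Arbitrary perturbations

Monotonicity now takes us from random perturbations to all perturbations.

**Lemma 7.** *For suitable $c_*$ and $D_0$, the following holds with probability at least $1-\exp(-m^{4/5})$. Every near-zero lies within distance $D$ of $\bar u=E[S(2\eta G)\mid B]$. If a near-zero exists, then some typical point also lies within distance $D$ of $\bar u$.*

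*Proof.* We choose constants $C_1$ and then $L$ below. By Lemmas 5 and 6 and Markov's inequality, the following hold with the stated probability:

- $B\in\mathcal A$;
- the event of Lemma 5 has conditional probability at most $1/10$ given $B$;
- $P(\mathcal E_\sigma\mid B)\le\exp(-(L-1)m\eta^2/\sigma^2)$ for all $\sigma=2^jD/8$, $j\ge0$.

Only $O(\log m)$ of the events $\mathcal E_\sigma$ are nonempty. Fix such a $B$ and a near-zero $u^\circ$. Write $u^\circ-\bar u=d\,e$ with $d\ge0$ and $\|e\|=1$. Let $\tau=C_1\mu$, let $\theta$ range over $\{0,\tau/m,\dots,\tau\}$, and define
$$u=S(2\eta G),\qquad u^\dagger=S(2\eta G'),\qquad u_\theta=S(\eta G'+\theta e),\qquad\phi_\theta=\|u_\theta-u\|.$$
These are $m^{1/40}$-Lipschitz functions of the Gaussian vectors. By (F1) and independence, the following hold with probability at least $3/4$.

- The vectors $G,G'$ have norm at most $C$, all these points lie in $\mathcal U$, and $u,u^\dagger$ are typical.
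- The products $\langle G',u\rangle$, $\langle G',u^\circ\rangle$, $\langle G,u_\theta\rangle$, and their $x$- and $\lambda$-parts, are at most $\eta^2$ in absolute value.
- The same bound holds for $\langle e,u-u^\dagger\rangle$ and $\langle u-\bar u,u_0-\bar u\rangle$.

Monotonicity gives $\langle\eta G'-\theta e,u^\dagger-u_\theta\rangle\ge0$. Since $u^\dagger$ is typical, $\langle2\eta G',u^\dagger\rangle=q(z^\dagger)\le C\eta^2$. Hence
$$\eta\langle G',u_\theta\rangle\le C\eta^2+\theta\phi_\theta. \tag{3.12}$$
It follows that
$$q(z_\theta-z)=\langle\eta G'+\theta e-2\eta G,\ u_\theta-u\rangle\le C\eta^2+2\theta\phi_\theta.$$
We also have $\langle x,y_\theta\rangle=\langle(Tu)_\lambda,\lambda_\theta\rangle+\langle(Tu_\theta)_x,x\rangle=O(\eta^2+\theta)$, and likewise for $\langle x_\theta,y\rangle$.

Suppose $\phi_\theta>D/8$ for some $\theta$, and take the first such $\theta$. Then $\theta=0$ or $\phi_\theta\le D/4$, so $\theta\phi_\theta\le C_1\eta^2$. Choose $\sigma=2^jD/8$ with $\sigma\le\phi_\theta<2\sigma$. If $L$ is large in terms of $C_1$, the estimates above show that the shifted pair $(2\eta G,\eta G'+\theta e)$ lies in $\mathcal E_\sigma$.

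Now fix $\theta$ and $\sigma$ with $\theta\sigma\le C_1\eta^2$. By the Gaussian change of measure and the Cauchy–Schwarz inequality, the shifted pair lies in $\mathcal E_\sigma$ with probability at most
$$P(\mathcal E_\sigma\mid B)^{1/2}e^{m\theta^2/(2\eta^2)}\le\exp\bigl(-(L-1-C_1^2)m\eta^2/(2\sigma^2)\bigr).$$
For $L\ge C_1^2+2$, the sum over $\theta$ and $\sigma$ is less than $1/4$. So there is a realization with all the listed properties and with $\phi_\theta\le D/8$ for every $\theta$. For this realization,
$$\|u-\bar u\|^2\le\phi_0^2+2\eta^2\le(D/4)^2,$$
which proves the second assertion.

Finally, apply (3.2) to $u_\tau$ and use (3.12). This gives
$$\tau(d-D/2)\le C\eta^2+K_1\mu(d+D),$$
with $C$ independent of $C_1$. Since $\tau=C_1\mu$ and $\eta^2=\mu D$, a large enough $C_1$ forces $d<D$. □

We can now prove the main results.

**Theorem 1.** *Assume (A1) and (A2). There is $C=C(K)$ such that the following holds with probability at least $1-Ce^{-\sqrt m}$. For every $\rho^*$, every $K$-regular solution $u^*$ of $\mathrm{VI}(\rho^*)$, every $\rho>0$ and every $u$ with $m^{-1/40}\le d=\|u-u^*\|\le K$,*
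$$\frac{d^3}{\sqrt{\log(e+1/d)}}\le C\Bigl(d\operatorname{res}_\rho(u)+(\rho-\rho^*)^2+\langle b,\lambda-\lambda^*\rangle^2\Bigr). \tag{3.13}$$

*Proof.* We may assume that $m$ is large. Let $O$ be a Haar orthogonal $m\times m$ matrix, and let $\vartheta$ have the law of $\|G\|$ for $G\in\mathbb R^m$. Take them independent of each other and of $A$. Then $B=O(A,-\vartheta b)$ is Gaussian. Except with probability $Ce^{-cm}$, we have $B\in\mathcal A$ and $\vartheta\in[1/2,2]$.

Let $R=R_1$ be the nonexpansive map of the graph of $f$. Let $\Pi$ be the projection on the ball of radius $12K^2$. If $f$ has no graph point of norm at most $12K^2$, then there is no regular solution when $B\in\mathcal A$. So we may assume $\|R\Pi w\|\le C$ for all $w$.

Let $F_0$ be the monotone operator whose nonexpansive map is $(1-\mu)R\Pi$. For $|\kappa|\le5K$ put
$$F(x,x_N)=(F_0(x),\ x_N-\kappa).$$
By (2.1), $F$ satisfies (3.1) for some $K_1=K_1(K)$. Every graph point of $f$ with $\|x+y\|\le12K^2$ is within $C\mu$ of the graph of $F_0$. Apply Lemma 7 to all powers of two $D$ in the permitted range and to all $\kappa\in m^{-1}\mathbb Z\cap[-5K,5K]$.

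Suppose (3.13) fails with a large constant. Let $D$ be the largest power of two not exceeding $\min\{D_0,d/4\}$. Then $D\asymp d$, and so
$$\operatorname{res}_\rho(u)\le\mu,\qquad|\rho-\rho^*|\le\eta,\qquad|\langle b,\lambda-\lambda^*\rangle|\le\eta.$$
Choose $\kappa$ nearest to $\rho^*/\vartheta+\vartheta\langle b,\lambda^*\rangle$. After moving $x^*$ and $x$ by $O(\mu)$, both
$$((x^*,\rho^*/\vartheta),O\lambda^*)\qquad\text{and}\qquad((x,\rho/\vartheta),O\lambda)$$
are near-zeros, provided $K_1(K)$ was taken large enough. Lemma 7 gives $d\le2D+C\mu<4D$, a contradiction. □

**Theorem 2.** *Assume (A1) and (A2). There is $C=C(K)$ such that the following holds with probability at least $1-Ce^{-\sqrt m}$. For every $\rho^*$, every $K$-regular and $K$-calm solution $u^*$ of $\mathrm{VI}(\rho^*)$, and every $u$ with $m^{-1/40}\le d=\|u-u^*\|\le K$,*
$$\frac{d^2}{\sqrt{\log(e+1/d)}}\le C\operatorname{res}_{\rho^*}(u).$$

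*Proof.* Let $\epsilon=\operatorname{res}_{\rho^*}(u)$, and define $h>0$ by $h^2=c_1d^2\ell(d)$ with $c_1$ small. Apply Theorem 1 to the solutions $u_{\pm h}$ given by calmness. For them the right side of (3.13) is at most $Ch^2$, so $\|u_{\pm h}-u^*\|\le d$.

Monotonicity of $f$ gives
$$\pm h\langle b,\lambda-\lambda_{\pm h}\rangle\le\epsilon\|u-u_{\pm h}\|\le2\epsilon d.$$
Hence $|\langle b,\lambda-\lambda^*\rangle|\le Kh+2\epsilon d/h$. If $\epsilon d\le h^2$, then (3.13) gives $d^2\ell(d)\le Ch^2$, which is false for small $c_1$. Therefore $\epsilon>c_1d\,\ell(d)$. □

## 4. Convergence properties

We apply Theorem 2 to the method of [1]. Given $u$, its predictor is
$$\tilde x=(I+\tfrac1rf)^{-1}(x+\tfrac1rA^T\lambda),\qquad\tilde\lambda=\lambda-\tfrac1s(A\tilde x-\rho b).$$
Its corrector is $\mathcal Pu=u-\gamma M(u-\tilde u)$, where in this section
$$M=\begin{pmatrix}I&\frac1{2r}A^T\\-\frac1{2s}A&I-\frac1{2rs}AA^T\end{pmatrix},\qquad Q=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix},\qquad H=QM^{-1}.$$
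We use the step size condition of [1] with a uniform margin:
$$r,s\in[1/K,K],\qquad rs\ge(\tfrac14+\tfrac1K)\|A^TA\|,\qquad\gamma\in[1/K,2-1/K]. \tag{4.1}$$
Then $H$ and $Q+Q^T$ are symmetric with eigenvalues in $[c,C]$, and $M^THM=\frac12(Q+Q^T)$; see (4.14) and (4.19) in [1].

Restarting Halpern's iteration under an error bound is a known device [21, 22]. The schedule below needs none of the constants in the error bound.

**Algorithm 1: The restarted prediction-correction method.**

**Step 0.** Choose $v^0$ and set $j=1$.

**Step 1.** Set $w^0=v^{j-1}$. For $i=0,\dots,2^j-1$ compute
$$w^{i+1}=\tfrac1{i+2}w^0+\tfrac{i+1}{i+2}\mathcal Pw^i.$$

**Step 2.** Set $v^j=w^{2^j}$, increase $j$ by one, and return to Step 1.

**Theorem 3.** *Assume (A1) and (A2). There is $C=C(K)$ such that the following holds with probability at least $1-Ce^{-\sqrt m}$. Let $u^*$ be a $K$-regular and $K$-calm solution of $\mathrm{VI}(\rho)$. Suppose (4.1) holds, the starting point has norm at most $K$, and $2\le k\le m^{1/40}$.*

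*(a) The iterates $u^{i+1}=\mathcal Pu^i$ satisfy $\|u^k-u^*\|^2\le C\log k/k$.*

*(b) If $k=2^J$, then $v^J$ and its predictor $\tilde v^J$ cost at most $2k$ prediction-correction steps, and*
$$\|v^J-u^*\|\le\frac{C\sqrt{\log k}}k,\qquad\operatorname{res}_\rho(\tilde v^J)\le\frac{C\sqrt{\log k}}{k^2}.$$

*Proof.* The predictor satisfies $Q(u-\tilde u)\in(f(\tilde x)-A^T\tilde\lambda)\times\{A\tilde x-\rho b\}$. For two points put $p=(u-\tilde u)-(u'-\tilde u')$. Monotonicity gives $\langle\tilde u-\tilde u',Qp\rangle\ge0$, and hence
$$\|\mathcal Pu-\mathcal Pu'\|_H^2\le\|u-u'\|_H^2-\gamma(2-\gamma)\langle p,Qp\rangle. \tag{4.2}$$
So $\mathcal P$ is nonexpansive in the $H$-norm, and all iterates and predictors have norm at most $C$.

Write $d(u)=\|u-u^*\|_H$ and $\varrho(u)=\|u-\mathcal Pu\|_H$. Then $\|u-\tilde u\|+\operatorname{res}_\rho(\tilde u)\le C\varrho(u)$. Either $\|\tilde u-u^*\|\le1/k$, or Theorem 2 applies to $\tilde u$ with a larger value of $K$. In both cases, every iterate satisfies
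$$d(u)^2\le C\bigl(\sqrt{\log k}\,\varrho(u)+k^{-2}\bigr). \tag{4.3}$$

(a) The sequence $d_i=d(u^i)$ is nonincreasing. If $d_k^2\le2Ck^{-2}$, there is nothing to prove. Otherwise (4.2) and (4.3) give $d_{i+1}^2\le d_i^2-cd_i^4/\log k$ for all $i<k$. Therefore $d_k^{-2}\ge ck/\log k$.

(b) For a nonexpansive map with fixed point $u^*$, the iteration in Step 1 satisfies $\varrho(w^i)\le2d(w^0)/(i+1)$ [23]. Put $a_j=2^jd(v^j)/\sqrt{\log k}$. By (4.3), $a_j^2\le C(a_{j-1}+1)$ for $j\le J$, so the numbers $a_j$ are bounded. The bound on $a_J$ is the first assertion. The second follows from $\varrho(v^J)\le2d(v^{J-1})/k$. □

## 5. Basis pursuit problem

Basis pursuit, the first test problem in [1], satisfies our hypotheses when the right-hand side is independent of $A$. It also shows that the exponent in Theorem 2 cannot be lowered.

**Theorem 4.** *Let $n=2m$, $f=m^{-1/2}\partial\|\cdot\|_1$ and $\rho=1$, with $A$ and $b$ as in (A1) and (A2). There are absolute constants $K,c,C$ such that, for each fixed small $\theta>0$, the following holds with probability tending to one as $m\to\infty$. Every solution $u^*$ is $K$-regular and $K$-calm, and there is a point $u$ with*
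$$c\,\ell(\theta)\le d=\|u-u^*\|\le C\ell(\theta),\qquad\operatorname{res}_1(u)\le Cd^2\sqrt{\log(1/d)}.$$

*Proof.* We use the notation in the proof of Theorem 1. By Kashin's theorem [24], with probability tending to one every $p\in\ker B$ satisfies $\|p\|\le C\|p\|_1/\sqrt m$. Apply this to $p=(x^*,1/\vartheta)$. Since $\|x^*\|_1\le\|A^+b\|_1\le C\sqrt m$, we obtain
$$\|x^*\|\le C,\qquad\langle b,\lambda^*\rangle=\|x^*\|_1/\sqrt m\ge c.$$
Also $\|\lambda^*\|\le C\|A^T\lambda^*\|\le C$. Thus $u^*$ is regular, and it is calm by Remark 1(a).

Apply Lemma 7 with $D\asymp m^{-1/40}$. For some $\alpha,\beta\asymp1$, the vector $g^*=x^*/\alpha+A^T\lambda^*/\beta$ is within $CD$ of the first $n$ entries of a vector satisfying (T2). If $0<|x_i^*|\le\theta/\sqrt m$, then
$$\sqrt m\,|g_i^*|\in[1/\beta,\ 1/\beta+\theta/\alpha].$$
So there are at most $C\theta m+o(m)$ such indices. Almost surely $b$ is not in the span of any $m-1$ columns of $A$, so $x^*$ has at least $m$ nonzero entries. Hence $|x_i^*|>\theta/\sqrt m$ on a set of size $\lfloor(1-C_2\theta)m\rfloor$, where $C_2$ is an absolute constant.

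Fix any set $I$ of this size, and let $A_I$ be the corresponding column submatrix. The lower Marchenko–Pastur edge of its singular values is $1-\sqrt{1-C_2\theta}<C_2\theta$. The sum of a fixed Lipschitz cutoff over the singular values is $O_\theta(\sqrt m)$-Lipschitz in $A_I$. By (F1), at least $c_\theta m$ singular values are therefore below $C_2\theta$, except with probability $e^{-c_\theta m^2}$.

The span of the $\lfloor c_\theta m\rfloor$ lowest right singular vectors is uniformly distributed. It can be realized as the span of that many independent copies of $G\in\mathbb R^I$. By truncation and (F1), each copy is, with probability at least $1-e^{-c_\theta m}$, within $\theta$ of a vector $p$ with
$$\tfrac12\le\|p\|\le2,\qquad\|p\|_\infty\le C\sqrt{\log(1/\theta)/m}.$$
All copies fail with probability $e^{-\Omega_\theta(m^2)}$. We may therefore take a union bound over the at most $2^n$ sets $I$. When $\|A\|\le3$, each $I$ then supports such a vector $p$ with $\|Ap\|\le C\theta$.

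Use the set found above, and put $x=x^*+c\,\ell(\theta)p$ and $\lambda=\lambda^*$. For small $c$, the vectors $x$ and $x^*$ have the same signs. So $A^T\lambda\in f(x)$ and $\operatorname{res}_1(u)\le C\theta\,\ell(\theta)$, as required. □

**Remark 3.** The hypotheses also hold for operators without a potential. Add to this $f$ a fixed skew-symmetric matrix of small constant norm, and let $\rho\in[1,2]$. Kashin's inequality gives $\langle y,x-\rho A^+b\rangle\ge c\|x\|-C$ for feasible $x$ and $y\in f(x)$. So solutions exist and are bounded. They are regular because $\rho\langle b,\lambda^*\rangle=\|x^*\|_1/\sqrt m\ge c$, and Remark 1(b) applies.

## 6. Conclusions

Gaussian linear constraints of proportional size give every fixed maximal monotone operator a dimension-free error bound at its regular and calm solutions, for distances between $m^{-1/40}$ and a constant. Basis pursuit shows that the exponent is optimal. Under the same hypotheses, a restarted prediction-correction method reduces the KKT residual at the rate $\sqrt{\log k}/k^2$ for $k\le m^{1/40}$.

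We have not determined the correct logarithmic factor or the smallest distance at which the bound holds. Non-Gaussian matrices and noiseless planted right-hand sides also remain open.
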